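# Exact Minimax Exponents for Mixtures of Network Response Regressions with Summable Node Effects and Arbitrarily Many Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixtures of regressions with a network response group together subjects whose networks depend on a predictor in the same way. For $n$ subjects, $p$ nodes, rank $R$ and $H$ clusters, Guha and Guhaniyogi (2021) bound the squared Hellinger error of the predictive density by $HRp/n$, up to logarithms, when the latent node vectors have summable norms. This article determines how far that bound can be improved. We work in their Gaussian setting, with one bounded predictor and unit error variance, and allow $\ell_\alpha$-summable node norms for any $0<\alpha\le2$. We find the minimax risk up to a factor $n^{o(1)}$ for every rank, every $H\le\infty$ and every $p$ at most polynomial in $n$. With an unrestricted number of clusters, the risk is $n^{-1+o(1)}$ if and only if $pR\le(\log n)^{1+o(1)}$. If the rank is also unrestricted and $\alpha=1$, the exponent has phase transitions at $p=(\log n)^{1/2}$, $\log n$ and $(\log n)^4$, where it equals $1$, $9/11$ and $3/5$. For $p=n^{o(1)}$, a Dirichlet process posterior attains the minimax exponent without knowing $H$, $R$ or $\alpha$.

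*Keywords:* Dirichlet process, Kolmogorov width, Low-rank matrix, Minimax lower bound, Network response regression.

## 1 Introduction

Connectome studies record a network and some scalar traits for each subject, and the relation between the two may differ across unobserved groups. Guha and Guhaniyogi (2021) model such data by a Dirichlet process mixture of regressions, in which each coefficient matrix is built from $R$-dimensional latent vectors attached to the $p$ nodes. Their Theorem 3.1 treats a truth with $H$ components whose latent vectors have summable norms. It gives the squared Hellinger contraction rate $HRp/n$, up to logarithms, and is not accompanied by a lower bound.

Two questions follow. The first is whether counting parameters gives the right rate, since summability forces most nodes to be weak and the clusters to overlap. The second concerns the nonparametric model itself. A Dirichlet process is used to avoid bounding $H$, and then the bound $HRp/n$ says nothing. How large can the network be before a nearly parametric rate becomes impossible?

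We answer both questions at the level of the exponent of $n$, in the setting of that theorem. The main result concerns networks with polylogarithmically many nodes. With unrestricted $H$, the nearly parametric rate is lost as soon as $pR$ exceeds $(\log n)^{1+o(1)}$, and we give the exact exponent beyond this point. The rank has an unusual effect. At $p=\log n$, under the original summability condition, rank one gives risk $n^{-1+o(1)}$ and rank $\sqrt{\log n}$ gives $n^{-9/11+o(1)}$. Larger ranks do not change the exponent. Once $p\ge(\log n)^4$, rank one is already as hard as full rank. We also find the exponent for polynomially many nodes.

The closest literature fixes either the dimension or the number of components. In fixed dimension $d$, the minimax squared Hellinger risk for Gaussian mixtures with sub-Gaussian mixing laws is $(\log n)^d/n$ (Kim and Guntuboyina, 2022; Wang and Li, 2026). Jia *et al.* (2023) characterize the risk for compactly supported mixing laws by local entropy. The constants in these results depend on $d$. For a fixed number of bounded components, Doss *et al.* (2023) obtain the rate $d/n$.

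Structured means have been studied for two low-rank components (Lyu and Xia, 2023), for boundedly many sparse components (Pham *et al.*, 2026) and for a single sparse low-rank matrix (Yang *et al.*, 2016). The rate $n^{-1/2}$, which appears in one phase below, is familiar from $\ell_1$ balls (Donoho and Johnstone, 1994). We know of no earlier determination of the exponent for nonparametric mixtures with sparse or low-rank means in growing dimension.

Several of our tools are borrowed. Mixtures are compared through moment tensors, as in Doss *et al.* (2023), and entropy is converted into risk following Yang and Barron (1999). The arguments for convex hulls descend from Maurey (see Pisier, 1981), Ball and Pajor (1990), Carl *et al.* (1999) and Siegel and Xu (2024), with a rounding step in the spirit of Bansal (2019). Bounding a width through a covariance operator goes back to Ismagilov (1968). The main new step is a matching pair of bounds on the Kolmogorov widths of the moment tensors of sparse low-rank networks, given in Lemmas A.4 and A.5.

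Section 2 describes the model and the prior. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in Appendix A.

## 2 Mixtures of Network Response Regressions: Model and Prior Formulation

### 2.1 Notations and Framework

An undirected network on $p\ge2$ nodes is identified with its vector of $q=p(p-1)/2$ edge weights. Fix $M>0$ and $\alpha\in(0,2]$, and put
$$\tau=2/\alpha-1,\qquad L=\log n.$$
For $1\le R\le p$, let $\mathcal B\subset\mathbb R^q$ consist of the upper triangular vectors $\beta$ of the matrices
$$B=U\Lambda U^\top,\qquad \Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_R),\quad \lambda_l\in\{-1,0,1\},\qquad \sum_{j=1}^p\|u_j\|^\alpha\le M^\alpha, \tag{1}$$
where $u_1,\dots,u_p\in\mathbb R^R$ are the rows of $U$. Let $\mathcal B^+$ be the subset with $\Lambda=I$. Condition (v) in Theorem 3.1 of Guha and Guhaniyogi (2021), read uniformly over components, corresponds to $\mathcal B^+$ with $\alpha=1$.

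### 2.2 Model and Prior Distribution

We observe $n$ independent pairs $(x_i,y_i)$. The predictor has a fixed law $\nu\neq\delta_0$ on $[-1,1]$. The response has conditional density
$$f_G(y\mid x)=\int N_q(y\mid x\beta,I_q)\,dG(\beta).$$
Let $\mathcal G_H$ be the set of probability measures on $\mathcal B$ supported on at most $H$ points. For $H=\infty$, all probability measures on $\mathcal B$ are allowed.

For the Bayesian result, let $\Pi$ be the law of $G=\sum_{h\ge1}\omega_h\delta_{\beta_h}$, with stick breaking weights generated from $\mathrm{Beta}(1,\alpha_0)$ variables for a fixed $\alpha_0>0$. The atoms are drawn independently as upper triangular vectors of $U\Lambda U^\top$, with a fitted rank $\bar R$ and
$$u_j\mid\zeta\overset{iid}{\sim}(1-\zeta)\delta_0+\zeta N(0,I_{\bar R}),\qquad \zeta\sim\mathrm{Beta}(1,1).$$
Independently, $\lambda_l$ equals $0,1,-1$ with probabilities proportional to $l^2,1,1$. This is the prior of Guha and Guhaniyogi (2021) without truncation, with fixed concentration, and with the identity slab covariance used in their theory.

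## 3 Minimax Rates for Predictive Densities

Define the integrated Hellinger distance and the minimax risk by
$$\mathcal D^2(f,g)=\iint(\sqrt f-\sqrt g)^2\,dy\,d\nu(x),\qquad \mathcal R_n=\inf_{\hat f}\sup_{G\in\mathcal G_H}E_G\,\mathcal D^2(\hat f,f_G).$$
The quantities $p,R,H$ may depend on $n$, while $M,\alpha,\nu$ are fixed. All upper bounds are proved for $\mathcal B$, and all lower bounds use only $\mathcal B^+$. The results therefore hold for either class.

### 3.1 Framework and Main Results

First let $p=n^{o(1)}$, and suppose that the limits
$$a=\lim\frac{\log p}{\log\log n},\qquad b=\lim\frac{\log R}{\log\log n}$$
exist in $[0,\infty]$. Define
$$\kappa=\max_{0\le t\le\min(b,1/2)}\ \frac{4(a+t-1)_+}{1+t+2\tau\min(a,1)},\qquad \gamma=\frac{\kappa}{2+2\kappa}, \tag{2}$$
with $\kappa=\infty$ and $\gamma=1/2$ if $a=\infty$.

**Theorem 3.1** *If $p=n^{o(1)}$ and the limits $a,b$ exist, then for every sequence $1\le H\le\infty$,*
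$$\mathcal R_n=n^{o(1)}\,\frac{\min(H,n^\gamma)}{n}.$$

Thus $n^\gamma$ acts as the largest effective number of clusters. The bound $HRp/n$ has the right exponent up to that number of clusters, and not beyond it.

The formula has the following reading. Moments of degree $k\asymp L/\log L$ decide the problem. Components of rank $L^t$, with $t\le1/2$, generate about $L^{2k(a+t-1)}$ independent moments of this degree, and the corresponding moment tensors have norm about $L^{-k(1+t+2\tau\min(a,1))/2}$. The number $\kappa$ is the largest ratio of the first exponent to the second. Beyond $t=1/2$, the number of moments is limited by the number of edges, so more rank adds nothing.

Since $b\le a$, we have $\kappa=0$ exactly when $a+b\le1$. Where it is positive, the ratio in (2) increases in $t$ if $a<4/\alpha$ and decreases if $a>4/\alpha$. These observations give the next result.

**Corollary 3.2** *In Theorem 3.1, let $H=\infty$.*

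*(i) $\mathcal R_n=n^{-1+o(1)}$ if and only if $pR\le(\log n)^{1+o(1)}$.*

*(ii) The exponent is the same for all $b\ge1/2$. If $a\ge4/\alpha$, it is the same for all ranks.*

*(iii) For $\alpha=1$, we have $\mathcal R_n=n^{-(1-\gamma)+o(1)}$, where $1-\gamma$ takes the following values.*

| | $a\le\frac12$ | $\frac12\le a\le1$ | $1\le a\le4$ | $4\le a<\infty$ |
|---|---|---|---|---|
| $R=1$ | $1$ | $1$ | $\frac{2a+1}{4a-1}$ | $\frac{2a+1}{4a-1}$ |
| $R=p$ | $1$ | $\frac{8a+1}{12a-1}$ | $\frac{4a+5}{8a+3}$ | $\frac{2a+1}{4a-1}$ |

The Dirichlet process posterior attains these exponents. With $\bar R=p$, its prior involves none of $H,R,\alpha,M$.

**Theorem 3.3** *Under the conditions of Theorem 3.1, let $R\le\bar R\le p$. There is a sequence $\epsilon_n^2=n^{-1+o(1)}\min(H,n^\gamma)$ such that*
$$\sup_{G\in\mathcal G_H}E_G\,\Pi\big\{\mathcal D(f,f_G)>\epsilon_n\mid(x_i,y_i)_{i=1}^n\big\}\to0.$$

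We next turn to large networks.

**Theorem 3.4** *Suppose $n^{c_1}\le p\le n^{c_2}$ for constants $0<c_1\le c_2$. For all sequences $1\le R\le p$ and $1\le H\le\infty$, we have $\mathcal R_n=n^{o(1)}\psi_n$, where*
$$\psi_n=\max_{h\le H,\ r\le R,\ r\le s\le p}\ \min\Big\{\frac{hsr}{n},\ \frac1{h\,s^{\tau}r^{1+\tau}}\Big\} \tag{3}$$
*and the maximum is over positive integers. For $\alpha=1$,*
$$\psi_n\asymp\min\Big\{\frac{HRp}{n},\ \frac{(Hp)^{1/3}}{n^{2/3}},\ \frac1{\sqrt n}\Big\}. \tag{4}$$

Every sequence with $p\le n^{O(1)}$ has a subsequence covered by Theorem 3.1 or Theorem 3.4. The two theorems therefore determine all limiting exponents, and Corollary 3.2(i) holds throughout this range.

For $\alpha=1$ and polynomial $p$, (4) shows that $HRp/n$ has the optimal exponent exactly when $H^2p^2R^3\le n^{1+o(1)}$. Corollary 3.2 of Guha and Guhaniyogi (2021) takes polylogarithmic $H$ and $R$, and gives the Hellinger rate $n^{-(1-\theta)/2+o(1)}$ for $p\asymp n^\theta$. That exponent is optimal for $\theta\le1/2$. For every $\theta>1/2$, the optimal Hellinger rate is $n^{-1/4+o(1)}$.

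The lower bounds also restrict Bayesian procedures. The proofs show that every estimator incurs the stated loss with probability at least $1/4$ under some truth. A uniformly contracting posterior yields an estimator with the same rate (Ghosal *et al.*, 2000, Theorem 2.5). Hence no prior contracts uniformly with a better exponent.

## 4 Conclusion and Future Work

For mixtures of network regressions with summable node effects, the parameter count gives the minimax exponent only in an explicit range. With an unrestricted number of clusters, a nearly parametric rate requires $pR\le(\log n)^{1+o(1)}$, whatever method is used.

The results identify exponents and leave the factors $n^{o(1)}$ open. These factors may be large at practical sample sizes. The upper bound in Theorem 3.4 uses an estimator based on a finite net, and we do not claim that the prior of Section 2.2 attains it. Unknown error variance, auxiliary predictors and efficient computation are also left for future work.

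## A Appendix

Constants $c,C>0$ may change from line to line and never depend on $n,p,R,H$. Define
$$\Phi_k(\beta)=\beta^{\otimes k}/\sqrt{k!},\qquad \Phi(\beta)=(\Phi_k(\beta))_{k\ge0}\in\bigoplus_{k\ge0}(\mathbb R^q)^{\otimes k}.$$
Write $\Phi(G)=\int\Phi\,dG$, and similarly for $\Phi_k$. Put
$$d(G,G')=\|\Phi(G)-\Phi(G')\|,\qquad d_k(G,G')=\|\Phi_k(G)-\Phi_k(G')\|.$$
Every $\beta\in\mathcal B$ has $\|\beta\|\le\|U\|_F^2\le M^2$. On the ball of radius $K=M^2+1$, the map $\Phi$ is bounded and Lipschitz with constants depending only on $K$, since $\|\beta^{\otimes k}-\beta'^{\otimes k}\|\le kK^{k-1}\|\beta-\beta'\|$. Divergences between conditional densities are integrated over $\nu$.

**Lemma A.1** *Let $G,G'$ be supported in the ball of radius $K$. For $0<\delta<1$ and $k\ge1$,*
$$\text{(a)}\quad \mathrm{KL}(f_G,f_{G'})\le\chi^2(f_G,f_{G'})\le C_\delta\,d(G,G')^{2-2\delta},\qquad \text{(b)}\quad \mathcal D^2(f_G,f_{G'})\ge c^k\,d_k(G,G')^2.$$

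**Proof** Fix $x$. Let $E$ denote expectation under $N_q(0,I)$, and let $\ell,\ell'$ be the likelihood ratios of the two mixtures with respect to this law. Jensen's inequality gives $E\ell^t\le e^{t(t-1)K^2/2}$ for $t\ge1$ and for $t\le0$, and likewise for $\ell'$. The Hermite expansion gives $\ell-\ell'=\sum_kP_k$, where the $P_k$ are orthogonal, $P_k$ is a polynomial of degree at most $k$, and $EP_k^2=x^{2k}d_k^2$. By Hölder's inequality,
$$E\frac{(\ell-\ell')^2}{\ell'}\le\{E(\ell-\ell')^2\}^{1-\delta}\{E(\ell-\ell')^2\ell'^{-1/\delta}\}^\delta\le C_\delta d^{2-2\delta}.$$
This proves (a).

Gaussian hypercontractivity gives $(EP_k^4)^{1/2}\le3^kEP_k^2$ (Janson, 1997, Chapter 5). Hence
$$(EP_k^2)^2=\{EP_k(\ell-\ell')\}^2\le E(\sqrt\ell-\sqrt{\ell'})^2\cdot2E\{P_k^2(\ell+\ell')\}\le C3^k\,E(\sqrt\ell-\sqrt{\ell'})^2\,EP_k^2.$$
Cancel $EP_k^2$, integrate over $x$, and use $\int x^{2k}d\nu\ge(\int x^2d\nu)^k$. ∎

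In particular, $d^2\le\varepsilon_n$ with $\varepsilon_n\ge n^{-2}$ implies $\chi^2\le n^{o(1)}\varepsilon_n$.

**Lemma A.2** (Yang and Barron, 1999) *Suppose every member $f$ of a class satisfies $\mathrm{KL}(f,g)\le\varepsilon^2$ for some $g$ in a fixed set of at most $e^V$ densities.*

*(a) Some estimator has squared Hellinger risk at most $V/n+\varepsilon^2$ on the class.*

*(b) If the class contains at least $\exp\{2(V+n\varepsilon^2+1)\}$ members at mutual Hellinger distance at least $\Delta$, then every estimator has error at least $\Delta/2$ with probability at least $1/2$ under one of them.*

For a compact subset $\mathcal T$ of a Hilbert space, define the Kolmogorov width
$$\mathrm w_N(\mathcal T)=\inf_{\dim W\le N}\ \sup_{T\in\mathcal T}\mathrm{dist}(T,W),$$
where $W$ ranges over linear subspaces.

**Lemma A.3** *Let $N\ge1$ be an integer and $\rho>0$.*

*(a) If $\mathrm w_{N-1}(\mathcal T)<\rho$, every point of the closed convex hull of $\mathcal T$ is within $2\rho/\sqrt N$ of a convex combination of at most $3N$ points of $\mathcal T$.*

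*(b) If $\mathrm w_N(\mathcal T)>\rho$, there are $T_1,\dots,T_N\in\mathcal T$ such that $\{\sum_iv_iT_i:v\in[0,1/N]^N\}$ contains at least $e^N$ points at mutual distance at least $\rho/(12\sqrt N)$.*

**Proof** (a) Choose $W$ of dimension less than $N$ with every point of $\mathcal T$ within $\rho$ of $W$. By compactness it suffices to treat a finite convex combination $\sum w_iT_i$. Repeating points, assume $w_i\le1/N$. Let $S_i$ be the component of $T_i$ orthogonal to $W$. Minimize
$$F(v)=\Big\|\sum(v_i-w_i)S_i\Big\|^2-4\rho^2\|v\|^2$$
subject to $0\le v_i\le1/N$, $\sum v_i=1$ and $\sum(v_i-w_i)T_i\perp W$. There are at most $N$ equality constraints.

Suppose a minimizer has $m\ge2N$ coordinates in $(0,1/N)$. The directions supported on these coordinates that preserve the equalities form a space of dimension at least $m/2$. The form $z\mapsto\|\sum z_iS_i\|^2$ has trace at most $m\rho^2$, so it is at most $2\rho^2$ at some unit vector of that space. Then $F$ is strictly concave in this direction, which is a contradiction.

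At most $N$ coordinates equal $1/N$, so the minimizer has at most $3N$ nonzero coordinates. Finally, $F(v)\le F(w)\le0$ bounds the squared error by $4\rho^2\|v\|^2\le4\rho^2/N$.

(b) Choose each $T_i$ at distance more than $\rho$ from the span of its predecessors. The resulting parallelepiped has $N$-dimensional volume at least $(\rho/N)^N$. A ball of radius $\rho/(12\sqrt N)$ has volume at most $\{\sqrt{2\pi e}\,\rho/(12N)\}^N\le e^{-N}(\rho/N)^N$. A maximal separated set therefore has at least $e^N$ points. ∎

**Lemma A.4** *Let $a<\infty$, $\kappa'>\kappa$ and $\eta>0$. For large $n$, $\mathrm w_{n^\eta}(\Phi(\mathcal B))<n^{-\eta/\kappa'}$.*

**Proof** Since $\kappa$ is continuous in $(a,b)$, we may increase both slightly and assume $p\le L^a$ and $R\le L^b$. It suffices to approximate $\Phi(B)$ for the full matrix $B$ in (1), because $\Phi(\beta)$ is a coordinate projection of it. Fix a small $\delta$ with $1/\delta$ an integer, and put $y=L^{1-\delta}$, so that $e^y=n^{o(1)}$.

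*Decomposition.* Order the nodes by decreasing $\|u_j\|$. For $\xi\in\{0,\delta,\dots,1-2\delta\}$, class $\xi$ consists of the positions in $[L^\xi,L^{\xi+\delta})$. Class $1-\delta$ consists of all remaining positions. There are at most $p^y=n^{o(1)}$ possible partitions of the nodes into classes.

The $j$th largest norm is at most $Mj^{-1/\alpha}$. Hence the rows $U_\xi$ in class $\xi$ satisfy
$$\|U_\xi\|_F^2\le(ML^{-\xi/\alpha})^{2-\alpha}M^\alpha=M^2L^{-\tau\xi}. \tag{5}$$
Set $\sigma(\xi)=\xi$ for $\xi<1-\delta$, and $\sigma(1-\delta)=a$. A nonempty class has at most $L^{\sigma(\xi)+\delta}$ nodes, and
$$\sigma(\xi)\le a,\qquad \min\{\sigma(\xi),1\}\le\xi+\delta. \tag{6}$$

The block $U_\xi\Lambda U_{\xi'}^\top$ has rank at most $R$ and nuclear norm at most $M^2L^{-\tau(\xi+\xi')/2}$. Split its singular value decomposition into the index ranges $[L^t,L^{t+\delta})$, for $t\in\{0,\delta,2\delta,\dots\}$ with $t\le b$. This writes $B=\sum_{i=1}^IA_i$, where $i$ stands for $(\xi,\xi',t)$ and $I$ is bounded in $n$. The piece $A_i$ has rank at most $L^{t+\delta}$. Since the $j$th singular value is at most the nuclear norm divided by $j$,
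$$\|A_i\|_F^2\le M^4L^{1-w_i},\qquad w_i=1+t+\tau(\xi+\xi')\ge1.$$

*Truncation.* For $\mathbf k=(k_1,\dots,k_I)$ with sum $k$, let
$$Z_{\mathbf k}=\frac{\sqrt{k!}}{\prod_ik_i!}\ \mathrm{Sym}\Big(\bigotimes_iA_i^{\otimes k_i}\Big),$$
where $\mathrm{Sym}$ is the orthogonal projection onto symmetric tensors. Then $\Phi(B)=\sum_{\mathbf k}Z_{\mathbf k}$. We have $k!/\prod k_i!\le I^k$ and $k_i!\ge y^{k_i}e^{-y}$. Once $4IM^4\le L^\delta$, these give
$$\|Z_{\mathbf k}\|^2\le e^{Iy}\prod_i(IM^4L^{\delta-w_i})^{k_i}\le e^{Iy}\,4^{-k}\,L^{-(1-2\delta)\sum k_iw_i}.$$
Fix $z>0$ and retain the $\mathbf k$ with $L^{\sum k_iw_i}\le n^z$. There are $n^{o(1)}$ of these. The other terms have total norm at most
$$2^Ie^{Iy/2}n^{-(1-2\delta)z/2}=n^{-(1-2\delta)z/2+o(1)}. \tag{7}$$

*Dimension.* The range of a polynomial map lies in the span of its coefficients. The number of monomials of degree $k$ in $m$ variables is the coefficient of $v^k$ in $(1-v)^{-m}$. Taking $v=y/(m+y)$ bounds it by $e^y(1+m/y)^k$.

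Fix the partition, and write $\sigma=\sigma(\xi)$, $\sigma'=\sigma(\xi')$ and $t_*=\min(t,1/2)$. If $t\le1/2$, factor $A_i$ into two matrices with at most $L^{\sigma+t+2\delta}$ and $L^{\sigma'+t+2\delta}$ entries. Then $A_i^{\otimes k_i}$ is homogeneous of degree $k_i$ in each factor. If $t>1/2$, use instead the entries of $A_i$ as variables. There are at most $L^{\sigma+\sigma'+2\delta}$ of them, and $(\sigma+\sigma'-1)_+\le(\sigma-\frac12)_++(\sigma'-\frac12)_+$.

In both cases, for large $n$, the tensor $A_i^{\otimes k_i}$ lies in a fixed space of dimension at most $e^{2y}L^{k_ie_i}$, where
$$e_i=(\sigma+t_*-1)_++(\sigma'+t_*-1)_++7\delta.$$
For fixed $t\le1/2$, the ratio in (2) is nondecreasing in $a$. By (6), it follows that
$$(\sigma+t_*-1)_+\le\tfrac\kappa4\{1+t+2\tau(\xi+\delta)\},$$
and likewise for $\sigma'$. Thus $e_i\le\{\kappa/2+(\kappa\tau+7)\delta\}w_i$.

Multiply these dimensions over $i$, and sum over the retained $\mathbf k$ and over partitions. All retained terms then lie in one space, independent of $B$, of dimension at most
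$$n^{z\{\kappa/2+(\kappa\tau+7)\delta\}+o(1)}. \tag{8}$$
Choose $z=2\eta/\kappa''$ with $\kappa<\kappa''<\kappa'$, and then take $\delta$ small. The claim follows from (7) and (8). ∎

**Lemma A.5** *Let $0<\kappa'<\kappa\le\infty$ and $\eta>0$. There are positive integers $k=o(L)$ such that, for large $n$, $\mathrm w_{n^\eta}(\Phi_k(\mathcal B^+))>n^{-\eta/\kappa'}$.*

**Proof** If $a=\infty$, use rank one and only $\lfloor L^{a'}\rfloor$ nodes, for a sufficiently large constant $a'$. We may therefore assume $a<\infty$. Let $t$ attain the maximum in (2), so that $a+t>1$. Put $\bar a=\min(a,1)$ and, for a constant $z>0$,
$$k=\lfloor zL/\log L\rfloor,\qquad s=\begin{cases}\lfloor p/2\rfloor,&a\le1,\\ k,&a>1,\end{cases}\qquad r=\big\lfloor\min\{L^t,R,\sqrt k,s/2\}\big\rfloor.$$
Then $s=L^{\bar a+o(1)}$ and $r=L^{t+o(1)}$. Both $L^k$ and $k!$ equal $n^{z+o(1)}$, while $C^k=n^{o(1)}$.

*Random components.* Let $V_1,V_2$ be independent, uniformly distributed $s\times r$ matrices with orthonormal columns. Put $\mu^2=M^2(2s)^{-\tau}/(2r)$. Assign the rows of $\mu V_1$ and $\mu V_2$ to $2s$ distinct nodes, and assign zero to the other nodes. Hölder's inequality gives (1), so this defines $\beta\in\mathcal B^+$.

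The block between the two sets of nodes is $A=\mu^2V_1V_2^\top$. The tensor $S=A^{\otimes k}/\sqrt{k!}$ has constant squared norm
$$\rho^2=(\mu^4r)^k/k!=n^{-z(1+t+2\tau\bar a)+o(1)}.$$

Let tildes denote independent copies. Then $\|V_1^\top\tilde V_1\|_F$ has the law of $\|V_0\|_F$, where $V_0$ is the top $r\times r$ block of $V_1$. Realize $V_1$ through the QR decomposition $\Gamma=V_1Q$ of a standard Gaussian matrix. The triangular factor $Q$ is independent of $V_1$, and $EQ$ is diagonal with entries $E\chi_{s-i+1}\ge\sqrt s/2$. Applying Jensen's inequality to the top block of $\Gamma$, conditionally on $V_1$, gives
$$E\|V_0\|_F^{2k}\le(4/s)^kE(\chi^2_{r^2})^k\le\{4(r^2+2k)/s\}^k\le(12k/s)^k.$$
Since $\langle V_1V_2^\top,\tilde V_1\tilde V_2^\top\rangle=\langle V_1^\top\tilde V_1,V_2^\top\tilde V_2\rangle$, the Cauchy–Schwarz inequality yields
$$\|E\,S\otimes S\|_F^2=E\langle S,\tilde S\rangle^2\le\rho^4\{12k/(sr)\}^{2k}. \tag{9}$$

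*Selecting coordinates.* We construct a fixed coordinate projection $T$ of $\Phi_k(\beta)$ such that
$$E\|T\|^2\ge\rho^2n^{-o(1)},\qquad \|E\,T\otimes T\|_F\le\rho^2n^{-z(a+t-1)+o(1)}. \tag{10}$$
For $a\le1$, fix the $2s$ nodes and take $T=S$. Then (10) follows from (9).

For $a>1$, form $2k$ disjoint groups of $m=\lfloor p/(2k)\rfloor=L^{a-1+o(1)}$ nodes. Place the $i$th of the $2k$ latent vectors at an independent, uniformly chosen node of group $i$. Coordinates of $\Phi_k(\beta)$ are indexed by ordered lists of $k$ edges. Let $T$ retain the lists whose edges join the first $k$ groups to the last $k$ groups and meet every group exactly once.

Every nonzero coordinate of $T$ involves all $2k$ selected nodes. So $T\perp\tilde T$ unless the two selections coincide, which has probability $m^{-2k}$. Given the selection, $T$ is a fixed coordinate projection of $S$. Projection cannot increase the Frobenius norm in (9), so
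$$E\langle T,\tilde T\rangle^2\le\rho^4\{12/(mr)\}^{2k}.$$
This is the second part of (10).

There are $(k!)^2$ ordered perfect matchings between the two selected sets. Exchangeability of rows and columns and Jensen's inequality give
$$E\|T\|^2=k!\,E\prod_{i=1}^kA_{ii}^2\ge k!\exp(kE\log A_{11}^2).$$
Let $\Theta$ be one coordinate of a uniform unit vector in $\mathbb R^k$. Then $E\log\Theta^2=E\log\chi_1^2-E\log\chi_k^2\ge-\log k-C$. Given the first row $w$ of $V_1$, the entry $A_{11}$ has the law of $\mu^2\|w\|\Theta$. Each entry of $w$ has the law of $\Theta$, so the arithmetic–geometric mean inequality gives $E\log\|w\|^2\ge\log r+E\log\Theta^2$. Therefore
$$E\|T\|^2\ge k!\,(c\mu^4r/k^2)^k\ge\rho^2(c/e^2)^k,$$
which completes the proof of (10).

*The width.* Let $P$ be the orthogonal projection onto a subspace of dimension at most $n^\eta$. Then
$$E\|PT\|^2=\langle P,E\,T\otimes T\rangle\le n^{\eta/2}\|E\,T\otimes T\|_F.$$
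If $2z(a+t-1)>\eta$, then (10) gives $E\|T-PT\|^2\ge\rho^2n^{-o(1)}$. Coordinate projections do not increase widths, so $\mathrm w_{n^\eta}(\Phi_k(\mathcal B^+))\ge\rho n^{-o(1)}$. As $z$ decreases to $\eta/\{2(a+t-1)\}$, the exponent of $\rho$ tends to $-\eta/\kappa$, which exceeds $-\eta/\kappa'$. ∎

### Proof of Theorem 3.1

*Upper bound.* Rounding latent coordinates towards zero and discretizing the weights shows that, for $N\le n$,
$$\mathcal G_N\text{ has a }d\text{-net of radius }1/n\text{ and log cardinality at most }CNpRL=Nn^{o(1)}. \tag{11}$$

Suppose $\kappa>0$ and put $g=1+2/\kappa$, so that $\gamma(1+g)=1$. Apply Lemmas A.3(a) and A.4, and let $\kappa'\downarrow\kappa$. For fixed $0<\eta<1$, this gives
$$\sup_{G\in\mathcal G_\infty}\ \inf_{G'\in\mathcal G_{6n^\eta}}d(G,G')^2\le n^{-\eta g+o(1)}. \tag{12}$$
For $\kappa=\infty$, (12) follows from Lemma A.3(a) and the boundedness of $\Phi$ alone. For $\kappa=0$, the two lemmas bound the left side by $1/n$ for every fixed $\eta>0$ and large $n$.

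Thus in all cases there are integers $N_n=n^{\gamma+o(1)}$ such that
$$\text{every }G\in\mathcal G_\infty\text{ has }d(G,G')^2\le N_n/n\text{ for some }G'\in\mathcal G_{N_n}. \tag{13}$$
Apply (11) with $N=\min(H,N_n)$, followed by Lemmas A.1(a) and A.2(a).

*Lower bound.* It suffices to treat subsequences along which $\min(H,n^\gamma)=n^{\eta_0+o(1)}$ for some $\eta_0\in[0,\gamma]$.

If $\eta_0=0$, compare $\delta_0$ with a point mass at a network having one edge of weight $n^{-1/2}$. The two sample laws have KL divergence at most $1/2$, while $\mathcal D^2\ge c/n$ by Lemma A.1(b). Le Cam's two-point bound applies.

If $\eta_0>0$, fix $0<\eta_1<\eta_2<\eta_0$ and $0<\kappa'<\kappa$. Put
$$\vartheta^2=n^{\eta_1(1+g)-1}\le1,\qquad G^\vartheta=(1-\vartheta)\delta_0+\vartheta G.$$
This map multiplies $d$ and $d_k$ by $\vartheta$. By (11), (12) and Lemma A.1(a), the densities $f_{G^\vartheta}$, $G\in\mathcal G_\infty$, have a KL cover with $V+n\varepsilon^2\le n^{\eta_1+o(1)}$.

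Let $N=\lfloor n^{\eta_2}\rfloor$. Since $\Phi_k(0)=0$, Lemmas A.5 and A.3(b) give at least $e^N$ measures
$$G_v=\sum_{i=1}^Nv_i\delta_{\beta_i}+\Big(1-\sum_iv_i\Big)\delta_0,\qquad \beta_i\in\mathcal B^+,$$
with mutual $d_k^2\ge c\,n^{-\eta_2(1+2/\kappa')}$, where $k=o(L)$. For large $n$, each $G_v^\vartheta$ has at most $N+1\le H$ atoms. By Lemma A.1(b), their densities have mutual squared Hellinger distance at least
$$n^{\eta_1(1+g)-1-\eta_2(1+2/\kappa')-o(1)}.$$
Lemma A.2(b) applies because $\eta_2>\eta_1$. As $\eta_1\uparrow\eta_0$ and $\kappa'\uparrow\kappa$, the exponent tends to $\eta_0-1$. ∎

### Proof of Theorem 3.3

We use the prior mass and testing argument of Ghosal *et al.* (2000), with a stick breaking sieve as in Shen *et al.* (2013). All bounds are uniform over $G\in\mathcal G_H$.

*Prior mass.* Put $N=\min(H,N_n)$. By (13), there is $G^*=\sum_{h\le N}v_h\delta_{\beta_h^*}\in\mathcal G_N$ with $d(G,G^*)^2\le N/n$. Consider the prior event
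$$\|\beta_h-\beta_h^*\|\le1/n,\qquad 0\le\omega_h-(1-1/n)v_h\le1/(2nN),\qquad h\le N.$$
On this event the random density satisfies $f\ge(1-1/n)f_{G'}$, where $G'=\sum_{h\le N}v_h\delta_{\beta_h}$ and $d(G,G')^2\le CN/n$. Lemma A.1(a) then gives
$$\chi^2(f_G,f)\le\frac{1+\chi^2(f_G,f_{G'})}{1-1/n}-1\le Nn^{-1+o(1)}.$$

Each condition on an atom has probability at least $e^{-Cp^2L}$. To see this, activate all nodes, match $\Lambda$, and match every latent coordinate within $n^{-2}$. On the stated box, the density of $(\omega_1,\dots,\omega_N)$ is
$$\alpha_0^N\Big(1-\sum_{h\le N}\omega_h\Big)^{\alpha_0-1}\prod_{h<N}(1-\omega_1-\dots-\omega_h)^{-1}\ge\alpha_0^N(2n)^{-\alpha_0}.$$
Hence $\Pi\{\chi^2(f_G,f)\le A_n/n\}\ge e^{-A_n}$ for some $A_n=Nn^{o(1)}$ with $A_n\ge L$. Jensen's and Markov's inequalities, applied to the prior restricted to this set, give
$$P_G\Big\{\int\prod_i\frac{f}{f_G}(y_i\mid x_i)\,d\Pi<e^{-3A_n}\Big\}\le e^{-2A_n}(1+A_n/n)^n\le e^{-A_n}.$$

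*Sieve and tests.* Put $N'=\lceil LA_n\rceil$. The sieve requires $\sum_{h>N'}\omega_h\le n^{-2}$ and bounds all latent coordinates of the first $N'$ atoms by $n$. The variable $-\log\sum_{h>N'}\omega_h$ is gamma distributed with shape $N'$ and rate $\alpha_0$. So the complement of the sieve has prior mass at most
$$(2\alpha_0L)^{N'}/N'!+2N'p^2e^{-n^2/2}\le e^{-5A_n}.$$

Since $\mathcal D^2$ is at most the $L_1$ distance, a parameter grid covers the sieve by $e^V$ Hellinger balls of radius $n^{-1/2}$, with $V\le CN'p^2L=Nn^{o(1)}$. Let $n\epsilon_n^2$ be a large constant multiple of $V+A_n$. The Le Cam–Birgé test of $f_G$ against the part of the sieve at distance more than $\epsilon_n$ has both errors at most $e^{V-cn\epsilon_n^2}\le e^{-5A_n}$. The expected posterior mass outside the $\epsilon_n$-ball is therefore at most $e^{-A_n}+e^{-5A_n}+2e^{-2A_n}$, which tends to zero. ∎

### Proof of Theorem 3.4

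Write $\psi=\psi_n\in[1/n,1]$ and $N=n\psi$. Call $(h,s,r)$ admissible if it satisfies the constraints in (3).

*Nets for one component.* Fix an integer $h\le H$. Order the nodes by decreasing norm and group the positions into the classes $[s,2s)$, for $s=1,2,4,\dots\le p$. As in (5), a block of $B$ between classes $s\ge s'$ has nuclear norm at most $M^2(ss')^{-\tau/2}$.

Keep the first $r-1$ singular values of this block, where $r=\lfloor N/(hs)\rfloor+1$. There is no error if $r>\min(R,s')$. Otherwise $(h,s,r)$ is admissible and $hsr/n>\psi$, so (3) bounds the squared error by
$$M^4(ss')^{-\tau}/r\le M^4s^{-\tau}r^{-1-\tau}\le M^4h\psi.$$
The retained part is zero if $r=1$. Otherwise it is described by $O(N/h)$ node labels and bounded real numbers.

There are $O(L^2)$ disjoint blocks. Discretization therefore gives a net $\mathcal N_h\subset\mathcal B$ of Euclidean radius $CL\sqrt{h\psi}$ with $\log|\mathcal N_h|\le CL^3N/h$. For $h>N$, this net is a single point.

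*Upper bound.* Put $h_j=\min(2^j,H)$, and stop at the first $J$ with $h_J=H$ or $h_J>N$. Then $J=O(L)$. Let $\pi_j$ map $\mathcal B$ to a nearest point of $\mathcal N_{h_j}$. Integrate the identity
$$\Phi(\beta)=\{\Phi(\beta)-\Phi(\pi_0\beta)\}+\sum_{j<J}\{\Phi(\pi_j\beta)-\Phi(\pi_{j+1}\beta)\}+\Phi(\pi_J\beta)$$
against $G\in\mathcal G_H$.

The first term has norm at most $CL\sqrt\psi$. The $j$th increment takes at most $\exp(CL^3N/h_j)$ values, each of norm at most $CL\sqrt{h_j\psi}$. Averaging $h_j$ independent draws shows that its mean is within $CL\sqrt\psi$ of one of $\exp(CL^3N)$ fixed averages. The last term is constant if $h_J>N$. Otherwise its integral is a convex combination of at most $H\le N$ points of $\Phi(\mathcal N_H)$, and $\exp(CL^3N)$ points approximate all such combinations within $1/n$.

Thus $\mathcal G_H$ has a $d$-net of radius $CL^2\sqrt\psi$ and log cardinality at most $CL^4N$. After doubling the radius, its centres can be taken in $\mathcal G_H$. Lemmas A.1(a) and A.2(a) give $\mathcal R_n\le n^{o(1)}\psi$.

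*Lower bound.* Take a maximizer $(h,s,r)$ in (3). Necessarily $h\le n$. Replace $s$ and $r$ by $\lceil s/4\rceil$ and $\lceil r/4\rceil$, which changes the value by a bounded factor. Now $r\le s\le\lceil p/4\rceil$, and $r<R$ unless $R=1$.

Divide the nodes into $r$ hubs, $s$ leaves, one root and at least $p/3$ tag nodes. Since $p\ge n^{c_1}$, for a fixed large $k$ there are $h$ distinct sets $S_1,\dots,S_h$ of $k$ tag nodes each. Put $m_0=M(k+3)^{-1/\alpha}$, and let $0<v\le m_0s^{-1/\alpha}r^{-1/2}$.

For $\omega\in\{-1,1\}^{h\times s\times r}$, define component $i$ by the following latent vectors, where $e_1,\dots,e_R$ is the standard basis:

- The root and the nodes of $S_i$ receive $m_0e_R$.
- Hub $l$ receives $m_0r^{-1/\alpha}e_l$.
- Leaf $j$ receives $v\sum_{l\le r}\omega_{ijl}e_l$.
- All other nodes receive zero.

These vectors satisfy (1) with $\Lambda=I$. Let $G_\omega$ be uniform on the $h$ components, and put $\mu=m_0r^{-1/\alpha}v$.

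Consider the coordinate of $\Phi_{k+1}(G_\omega)$ indexed by the $k$ edges from the root to $S_i$, followed by the edge from leaf $j$ to hub $l$. Only component $i$ contributes, so this coordinate equals $m_0^{2k}\mu\omega_{ijl}/\{h\sqrt{(k+1)!}\}$. Writing $\mathrm{Ham}$ for Hamming distance, Lemma A.1(b) gives
$$\mathcal D^2(f_{G_\omega},f_{G_{\omega'}})\ge c(\mu/h)^2\,\mathrm{Ham}(\omega,\omega'). \tag{14}$$

Changing one sign moves one component by a squared distance of at most
$$4v^2\{m_0^2r^{-2/\alpha}+sv^2+(k+1)m_0^2\mathbf 1(R=1)\}\le C\mu^2.$$
Here we used $sv^2\le m_0^2s^{-\tau}/r\le m_0^2r^{-2/\alpha}$, and the fact that $r=1$ when $R=1$. Neighbouring sign arrays therefore have $d\le C\mu/h$.

Fix $0<\delta<1$, and choose $v$ as large as allowed subject to $(\mu/h)^2\le n^{-1-\delta}$. By Lemma A.1(a), the sample laws of neighbours are at total variation distance $o(1)$. By Assouad's lemma, any estimator of a uniformly drawn $\omega$ has expected Hamming error at least $(1/2-o(1))hsr$. Its error is therefore at least $hsr/4$ with probability at least $1/4$.

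Apply this to the $\hat\omega$ whose density is nearest to $\hat f$. By (14) and the triangle inequality, under some $\omega$ and with probability at least $1/4$,
$$\mathcal D^2(\hat f,f_{G_\omega})\ge c\,hsr(\mu/h)^2\ge c\min\Big\{\frac{hsr}{n^{1+\delta}},\frac1{hs^\tau r^{1+\tau}}\Big\}\ge c\,n^{-\delta}\psi.$$
Since $\delta$ is arbitrary, the lower bound follows.

*Proof of (4).* For $\tau=1$, put $X=hsr/n$ and $Y=1/(hsr^2)$. The minimum of $X$ and $Y$ is at most each of $X$, $X^{2/3}Y^{1/3}$ and $(XY)^{1/2}$. This gives the three upper bounds. Conversely, if $Hp\ge\sqrt n$, take $r=1$ and $hs\asymp\sqrt n$. Otherwise take $h=H$, $s=p$ and $r=\min\{R,\lfloor(n/(Hp)^2)^{1/3}\rfloor\}$, for which $X\le Y$. ∎
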